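# COUNTING HIGH-DENSITY CLUSTERS: THE EXACT THRESHOLD ON THE BESOV SCALE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A set-consistent clustering procedure is commonly expected to reveal how many modal regions a population has. It is shown here that, in $p\ge2$ dimensions, no procedure estimates this number consistently for all positive, uniformly continuous densities with finitely many modal regions. If the density is also assumed to have $s$ derivatives in $L^q$, in the Besov sense, consistent estimation is possible if and only if $sq>p-1$. Throughout that range a single $k$th nearest neighbour procedure recovers the number of modal regions, a point near each, and the levels at which they merge, with probability one.

For $sq>p-1$ and known bounds on the density and its norm, the smallest depth at which a valley of fixed width can be declared significant is also found. It is $N^{-a/(2a+p)}$, where $a=s-(p-1)/q$. This rate is exact up to constants for $p\ge3$, and up to a factor $\log N$ for $p=2$.

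*Keywords:* HIGH-DENSITY CLUSTERS; NUMBER OF CLUSTERS; $k$TH NEAREST NEIGHBOUR DENSITY ESTIMATION; PRUNING; MINIMAX TESTING.

## 1. INTRODUCTION

### 1.1 Shortcomings of Set-Consistency

Wong and Lane (1981) proposed $k$th nearest neighbour clustering as a means of inference about the high-density clusters of Hartigan (1975). They worked with positive, uniformly continuous densities, and one of their aims was to indicate the number of modal regions. Their criterion, set-consistency, requires that distinct population clusters be eventually separated in the sample tree. It does not forbid false branches, and they observed such branches in their experiments.

Several ways of removing false branches have since been developed. Kpotufe and von Luxburg (2011), Chazal et al. (2013), and Jiang and Kpotufe (2017) give guarantees under Hölder or Lipschitz conditions. Chaudhuri et al. (2014) give one in which the pruning parameter must exceed the local oscillation of the density. Steinwart (2015) assumes instead that the level sets are suitably thick. For inference, Kim et al. (2016) use a uniform confidence band for the density. Wang, Lu and Rinaldo (2019) show that, for Hölder densities, the minimax rate for the tree is that of uniform density estimation.

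These results give sufficient conditions, and leave open whether anything beyond continuity is needed. On the line, the number of modes has distribution-free lower confidence bounds (Donoho, 1988), and unimodality can be decided with finitely many errors (Devroye and Lugosi, 2002). In this paper it is shown that the multivariate problem does require smoothness, but less than is needed to control the density uniformly.

### 1.2 A Theoretical Approach to Counting Clusters

Let $x_1,x_2,\dots$ be independent observations from a uniformly continuous density $f$ on $R^p$. A *cluster* at level $\lambda>0$ is a connected component of $\{f\ge\lambda\}$. Since $f$ vanishes at infinity, clusters are compact.

A *modal region* is a cluster on which $f$ is constant and equal to the level. Every cluster contains a modal region, and distinct modal regions are disjoint. Their number $m(f)$ is therefore the largest number of pairwise disjoint clusters. In particular, $m(f)=1$ exactly when all the level sets are connected.

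Let $\mathcal F$ be the class of positive, uniformly continuous densities with $m(f)<\infty$. For $f\in\mathcal F$, the *merge level* $\mu(x,y)$ is the largest level at which $x$ and $y$ lie in one cluster. It is attained, because a decreasing intersection of compact connected sets is connected.

For $s>0$ and $1\le q\le\infty$, put $R=\lfloor s\rfloor+1$ and
$$\|f\|_{s,q}=\|f\|_q+\sup_{u\ne0}|u|^{-s}\|\Delta_u^Rf\|_q,\qquad \Delta_uf=f(\cdot+u)-f .$$
This is the norm of the Besov space $B^s_{q,\infty}$. The space contains the Sobolev space $W^{s,q}$ and, when $q=\infty$, the bounded Hölder functions of order $s$. Write
$$\mathcal F_{s,q}=\{f\in\mathcal F:\|f\|_{s,q}<\infty\},\qquad a=s-\frac{p-1}{q}.$$

### 1.3 Development of the Results

The main result is that, **for $p\ge2$, $m(f)$ can be estimated consistently over $\mathcal F_{s,q}$ if and only if $sq>p-1$.** The same threshold holds for Sobolev classes of integer order. For example, among densities in $\mathcal F$ with square-integrable derivatives up to order two, the clusters can be counted exactly when $p\le4$.

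The reason for the number $p-1$ is that two dense regions may be joined by a bridge too thin to be seen. A bridge of unit height, unit length and radius $h$ has norm of order $h^{-a}$, so smoothness limits its thinness only when $a>0$. Uniform control of $f$ would also have to exclude narrow spikes, and this requires $sq>p$. For $p-1<sq\le p$ the norm provides no modulus of continuity, and guarantees based on one do not apply.

The procedure is described in Section 2. Its strong consistency for $sq>p-1$ is proved in Section 3, and the converse in Section 4.

In Section 5 the significance of a valley between two clusters is studied, for $sq>p-1$ and known bounds on the density and its norm. For a valley of fixed width the critical depth is $N^{-a/(2a+p)}$, up to a factor $\log N$ when $p=2$. By comparison, the uniform estimation rate is $(\log N/N)^{s'/(2s'+p)}$ with $s'=s-p/q$, provided $s'>0$ (Donoho et al., 1996; Lepski, 2013). The gain is a power of $N$ when $q<\infty$, and a power of $\log N$ when $q=\infty$.

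## 2. A $k$TH NEAREST NEIGHBOUR COUNTING PROCEDURE

The procedure keeps the two stages of Wong and Lane's method and adds pruning by persistence. In form it is the method of Chazal et al. (2013). The important choice is that observations are linked over a much longer distance than the one used to estimate the density.

### 2.1 The Density Estimation Stage

Take $k=\lceil\sqrt N\rceil$. Let $d_k(x)$ be the radius of the smallest closed ball about $x$ that contains $k$ observations, and let $v_p$ be the volume of the unit ball. The density estimate is
$$f_N(x)=\frac{k}{Nv_p\,d_k(x)^p}.$$
Write $P$ for the population distribution and $P_N$ for the empirical distribution. Two known results will be used.

**Lemma A** (Devroye and Wagner, 1977). *If $f$ is uniformly continuous, $k/N\to0$ and $k/\log N\to\infty$, then $\sup_x|f_N(x)-f(x)|\to0$ with probability one.*

**Lemma B** (the relative Vapnik–Chervonenkis inequalities; see Bousquet, Boucheron and Lugosi, 2004). *There is a constant $C$, depending only on $p$, such that for $N\ge2$, with probability at least $1-N^{-2}$, every closed ball $B$ satisfies*
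$$|P_N(B)-P(B)|\le C\left(\sqrt{\frac{P(B)\log N}{N}}+\frac{\log N}{N}\right).$$

Put $\delta=N^{-1/5}$. By Lemma B and the Borel–Cantelli lemma, with probability one, for all large $N$ and all balls $B$,
$$P(B)\ge(1+\delta)\frac kN\ \Longrightarrow\ P_N(B)\ge\frac kN\ \Longrightarrow\ P(B)\ge(1-\delta)\frac kN. \tag{2.1}$$

### 2.2 The Hierarchical Clustering Stage

Put $\tau=1/\log N$. Rank the observations by decreasing $f_N$, breaking ties by index.

**Definition 1.** Two observations are *neighbours* if their distance is at most $\tau$. A *chain* is a sequence of observations in which consecutive terms are neighbours.

**Definition 2.** The sample merge level $\mu_N(x_i,x_j)$ is the maximum, over chains from $x_i$ to $x_j$, of the least value of $f_N$ on the chain. It is zero if there is no such chain.

**Definition 3.** An observation $x_i$ is a *leader* if $f_N(x_i)\ge2\tau$ and every $x_j$ ranked before it has $\mu_N(x_i,x_j)<f_N(x_i)-\tau$. The number of leaders is denoted by $m_N$.

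### 2.3 The Computational Algorithm

STEP 1: Compute $d_k(x_i)$ and $f_N(x_i)$ for each observation.

STEP 2: Set $D(x_i,x_j)=\max\{d_k(x_i),d_k(x_j)\}$ for neighbours, and $D=\infty$ for all other pairs.

STEP 3: Apply single linkage to $D$. Two observations first joined at height $d$ have $\mu_N=k/(Nv_pd^p)$.

STEP 4: Report the leaders and the part of the tree that joins them.

Only $p$ and the matrix of Euclidean distances are needed. Neither $s$ nor $q$ is used.

## 3. STRONG CONSISTENCY OF THE COUNT

From here on, $C$ and $c$ denote positive constants that do not depend on $N$ and may change from line to line.

### 3.1 Smoothness along Connected Sets

Define the *shadow* $\operatorname{sh}(E)$ of a set $E$ as the largest Lebesgue measure of its projections on the $p$ coordinate axes. The shadow is countably subadditive. A connected set of diameter $d$ has shadow at least $d/\sqrt p$.

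The boundary bumping theorem will be used in the following form. If a compact connected set $A$ is not contained in the interior of a closed set $K$, then every component of $A\cap K$ meets the boundary of $K$.

Fix an orthonormal basis of compactly supported wavelets with $R$ continuous derivatives and scaling function $\varphi$. Let
$$\Pi_jf(x)=\sum_{\ell\in Z^p}2^{jp}\,\varphi(2^jx-\ell)\int\varphi(2^jz-\ell)\,dP(z),\tag{3.1}$$
and let $\mathcal D_j$ be the family of closed dyadic cubes of side $2^{-j}$.

The following facts are standard (Meyer, 1992). For $f\in\mathcal F$, the functions $\Pi_jf$ converge uniformly to $f$, and $|\nabla\Pi_jf|\le C2^j\|f\|_\infty$. The difference $g_j=\Pi_{j+1}f-\Pi_jf$ is a combination of the level-$j$ wavelets. When these are normalized in the supremum norm, the coefficients have $\ell^q$ norm at most $C\|f\|_{s,q}2^{-j(s-p/q)}$. By compactness of the supports,
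$$\Big(\sum_{Q\in\mathcal D_j}\sup_Q|g_j|^q\Big)^{1/q}\le C\|f\|_{s,q}\,2^{-j(s-p/q)},\tag{3.2}$$
with a supremum in place of the sum when $q=\infty$.

The next lemma is a quantitative form of the classical fact that a function in $W^{1,q}$ with $q>p-1$ is continuous on almost every coordinate hyperplane.

**Lemma 1.** *Let $f\in\mathcal F_{s,q}$ with $a>0$. Let $h=2^{-J}\le1$, $\eta>0$ and $E=\{|f-\Pi_Jf|>\eta\}$. If $q<\infty$, then*
$$\sum_{Q\in\mathcal D_J}\operatorname{sh}(E\cap Q)\le\big(C\|f\|_{s,q}\,h^a/\eta\big)^q .$$
*If $q=\infty$, then $E$ is empty for $\eta\ge C\|f\|_{s,q}h^a$. The constant does not depend on $f$, $J$ or $\eta$.*

**Proof.** We have $|f-\Pi_Jf|\le\sum_{j\ge J}|g_j|$, so (3.2) settles the case $q=\infty$.

For $q<\infty$, fix a coordinate $x^{(i)}$ and define the norm
$$[g]=\Big(\sum_{Q\in\mathcal D_J}\int\sup\{|g(x)|^q:x\in Q,\ x^{(i)}=t\}\,dt\Big)^{1/q},$$
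where the supremum over an empty set is zero. A cube of $\mathcal D_j$ meets the hyperplane $x^{(i)}=t$ only for $t$ in an interval of length $2^{-j}$. Hence, for $j\ge J$,
$$[g_j]^q\le2^{-j}\sum_{Q\in\mathcal D_j}\sup_Q|g_j|^q\le\big(C\|f\|_{s,q}2^{-ja}\big)^q .$$
Since $a>0$, summation gives $[f-\Pi_Jf]\le C\|f\|_{s,q}h^a$. Apply Markov's inequality and sum over the $p$ coordinates. ∎

### 3.2 The Consistency Theorem

**Lemma 2.** *Suppose that $f\in\mathcal F_{s,q}$ with $a>0$, or that $p=1$ and $f\in\mathcal F$. With probability one, the following holds for all large $N$. If $A$ is a cluster at a level $\lambda\ge\tau$, and $x_i$ and $x_j$ are within $\tau/4$ of $A$, then*
$$\mu_N(x_i,x_j)\ge\min\{f_N(x_i),\ f_N(x_j),\ \lambda-\tau/2\}.$$

**Proof.** If $A$ has diameter less than $\tau/4$, then $x_i$ and $x_j$ are neighbours. Otherwise it suffices to prove the following claim.

(∗) Each $y\in A$ is within $\tau/4$ of an observation at which $f_N\ge\lambda-\tau/2$.

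Indeed, any two points of $A$ are joined by a finite sequence in $A$ with steps at most $\tau/4$, and (∗) converts such a sequence into the required chain.

Define $r$ and $r_N$ by
$$v_pr^p(\lambda-\tau/2)=k/N,\qquad v_pr_N^p\,\tau/2=k/N .$$
Then $r\le r_N$, and $r_N$ is bounded by a negative power of $N$. We shall find $x\in A$, within $\tau/8$ of $y$, such that
$$\text{the mean of $f$ over }B(z,r)\text{ is at least }\lambda-\tau/4\quad\text{whenever }|z-x|\le r.\tag{3.3}$$
Each of these balls then has probability at least $(1+\tau/(4\lambda))k/N$. Since $\lambda\le\|f\|_\infty$, (2.1) shows that each contains $k$ observations. In particular $B(x,r)$ contains an observation $z$, and $d_k(z)\le r$. This proves (∗).

If $p=1$, then $A$ is an interval, and $x$ can be chosen with $B(x,2r)\subset A$. This gives (3.3).

In the remaining case, choose $h=2^{-J}$ within a factor 2 of $\sqrt{r_N}$, and put $\eta=h^{a/2}$. The set $E$ of Lemma 1 has shadow at most $Ch^{a/2}$.

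By boundary bumping, $A\cap B(y,\tau/8)$ contains a connected set $\Gamma$ of diameter at least $\tau/8$. On some axis, say the first, $\Gamma$ projects onto an interval of length at least $\tau/(8\sqrt p)$. Let $Y$ be the projection of $E$ on that axis. Let $\theta(t)$ be the proportion of the ball $\{|u|\le2r\}$ on which $t+u^{(1)}\in Y$.

The function $1_Y+\theta$ has integral $2|Y|$. So there is a point $x\in\Gamma$ with
$$1_Y(x^{(1)})+\theta(x^{(1)})\le Ch^{a/2}/\tau<1 .$$
Thus $x\notin E$, and $E$ occupies a proportion at most $Ch^{a/2}/\tau$ of $B(x,2r)$. On the rest of that ball,
$$f\ge f(x)-2\eta-Cr/h\ge\lambda-2\eta-Ch .$$
A ball of radius $r$ inside $B(x,2r)$ has $2^{-p}$ of its volume. The mean in (3.3) is therefore at least $\lambda-2\eta-Ch-Ch^{a/2}/\tau$. The error terms are $o(\tau)$, uniformly in $A$, $\lambda$ and $y$, and (3.3) follows. ∎

**Theorem 1.** *Suppose that $f\in\mathcal F_{s,q}$ for some $s,q$ with $sq>p-1$, or that $p=1$ and $f\in\mathcal F$. Then, with probability one:*

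*(a) $m_N=m(f)$ for all large $N$;*

*(b) the leaders can be matched with the modal regions so that the distance from each leader to its region tends to zero;*

*(c) $\max_{i,j\le N}|\mu_N(x_i,x_j)-\mu(x_i,x_j)|\to0$.*

**Proof.** We first show that $m_N\le m(f)$. Let $x_i$ be a leader, so that $d_k(x_i)\le r_N\le\tau/4$. By (2.1), the ball $B(x_i,d_k(x_i))$ contains a point $y_i$ with $f(y_i)\ge(1-\delta)f_N(x_i)$. Since $f_N$ is bounded by Lemma A, for large $N$
$$f(y_i)\ge\lambda_i:=f_N(x_i)-\tau/2\ge\tau .$$
Let $A_i$ be the cluster at level $\lambda_i$ containing $y_i$.

Suppose that a leader $x_j$ is ranked before $x_i$ and that $A_j$ meets $A_i$. Then $A_j\subset A_i$, and Lemma 2 gives $\mu_N(x_i,x_j)\ge f_N(x_i)-\tau$. This contradicts Definition 3. The clusters $A_i$ are therefore pairwise disjoint, and $m_N\le m(f)$.

Conversely, let $S$ be a modal region at level $\lambda$. The set $\{f\ge\lambda\}$ has finitely many components. So for all small $\zeta>0$ there is a $\lambda'<\lambda$ such that $f\le\lambda'$ on the shell
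$$\{x:\zeta/2\le\operatorname{dist}(x,S)\le\zeta\}.$$
Let $z$ be the first-ranked observation within $\zeta$ of $S$. The observations become dense, so Lemma A gives $f_N(z)\ge\lambda-o(1)$.

Every observation ranked before $z$ is farther than $\zeta$ from $S$. Once $\tau<\zeta/2$, a chain from $z$ to such an observation has a term in the shell, where $f_N\le\lambda'+o(1)$. Hence $z$ is a leader for large $N$. As $\zeta$ is arbitrarily small, (a) and (b) follow.

For (c), join the terms of a chain by line segments. By uniform continuity and Lemma A, the minimum of $f$ on this path is at least the minimum of $f_N$ on the chain, less $o(1)$. So $\mu_N\le\mu+o(1)$ uniformly. The reverse inequality is trivial when $\mu(x_i,x_j)<\tau$. Otherwise it follows from Lemma A and from Lemma 2 with $\lambda=\mu(x_i,x_j)$. ∎

Part (c) is convergence in the merge distortion metric of Eldridge, Belkin and Wang (2015), and it implies set-consistency. Part (a) is the property that neither of those criteria provides.

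## 4. IMPOSSIBILITY OF COUNTING WHEN $sq\le p-1$

### 4.1 Islands and Bridges

Let $p\ge2$, and write points as $(t,y)$ with $t$ real and $y\in R^{p-1}$. Choose smooth functions with values in $[0,1]$, each a nonincreasing function of the length of its argument, as follows:

- $\alpha(t)=1$ for $|t|\le5$, and $\alpha(t)=0$ for $|t|\ge6$;
- $\beta(t)=1$ for $|t|\le1$, and $\beta(t)=0$ for $|t|\ge2$;
- $\psi(y)=1$ for $|y|\le2$, and $\psi(y)=0$ for $|y|\ge3$.

Let $0<\rho\le1/3$, and let $\gamma$ be a smooth curve in $R^{p-1}$ satisfying
$$|\gamma|\le1,\qquad|\gamma^{(i)}|\le C\rho^{1-i}\quad(1\le i\le R).\tag{4.1}$$
Define a pair of *islands* and a *bridge* by
$$I(t,y)=\big(\alpha(t)-\beta(t)\big)\psi(y),\qquad T_\gamma(t,y)=\beta(t)\,\psi\Big(\frac{y-\gamma(t)}{\rho}\Big).$$
Both vanish outside $B(0,7)$. For $0<w\le1$, put $I^w=I(\cdot/w)$ and $T^w_\gamma=T_\gamma(\cdot/w)$. The notation $m(u)$ is also used for positive multiples $u$ of densities.

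**Lemma 3.** *Let $u$ be a positive multiple of a density in $\mathcal F$. Suppose that $m(u)=1$ and that $u$ equals its maximum on $B(0,7w)$. Then for every $\epsilon>0$,*
$$m(u+\epsilon I^w)=2,\qquad m(u+\epsilon I^w+\epsilon T^w_\gamma)=1,$$
*and the second function again equals its maximum on some ball. Moreover, with $h=\rho w$,*
$$\|I^w\|_{s,q}\le Cw^{1/q}w^{-a},\qquad\|T^w_\gamma\|_{s,q}\le Cw^{1/q}h^{-a}.\tag{4.2}$$
*For integer $s$ the same bounds hold in $W^{s,q}$.*

**Proof.** The level sets of $u$ at levels up to $\max u$ are unchanged by the additions. The higher level sets are dilations of those of $I$ or of $I+T_\gamma$. The function $I$ has exactly two modal regions, one on each side of $t=0$.

For $I+T_\gamma$, start from any point $(t,y)$ and make three moves.

1. Move $y$ radially into the ball $|y|\le2$. The bridge vanishes outside that ball.
2. Move $y$ in a straight line to $\gamma(t)$. During this move $I$ is constant, and the final value is $\alpha(t)$.
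3. Follow the curve to $(0,\gamma(0))$.

The function never decreases along this route, so its level sets are connected. It takes its maximum value 1 on the unit ball about $(7/2,0)$.

For (4.2), suppose that $g$ has support of volume $V$ and that its derivatives of order $i\le R$ are bounded by $Ch^{-i}$. Then
$$\|\Delta^R_zg\|_q\le CV^{1/q}\min(1,|z|/h)^R,$$
so $\|g\|_{s,q}\le CV^{1/q}h^{-s}$. The same bound is immediate for the Sobolev norm. By (4.1) and the chain rule, this applies to $T^w_\gamma$ with $V\le Cwh^{p-1}$. It applies to $I^w$ with $w$ in place of $h$. ∎

Fix a positive, radially nonincreasing density $f_0$ in the Schwartz class that is constant on $B(0,7)$.

### 4.2 The Impossibility Theorem

The diagonal argument below is of the kind used by Devroye and Lugosi (2002) for other properties of densities. A topological criterion for such questions was given by Dembo and Peres (1994).

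**Theorem 2.** *Let $p\ge2$ and $sq\le p-1$. Let $\hat m_N$ be any sequence of estimators such that $\Pr_g(\hat m_N=2)\to1$ for every infinitely differentiable $g\in\mathcal F_{s,q}$ with $m(g)=2$. Then there is an $f\in\mathcal F_{s,q}$ with*
$$m(f)=1\qquad\text{and}\qquad\limsup_{N\to\infty}\,{\Pr}_f(\hat m_N=2)=1 .$$
*For integer $s$, the class $\mathcal F_{s,q}$ may be replaced by $\mathcal F\cap W^{s,q}$ throughout. In particular, no estimator of $m(f)$ is consistent over $\mathcal F_{s,q}$, or over $\mathcal F$.*

**Proof.** Write $\|u\|_*=\|u\|_1+\|u\|_\infty+\|u\|_{s,q}$, with the Sobolev norm as the last term in the Sobolev case. Write $\bar u=u/\int u$.

We construct Schwartz functions $f_0=u_0\le u_1\le\cdots$ and integers $1=N_0<N_1<\cdots$. Each $u_n$ will have one modal region and will equal its maximum on a ball.

Given $u_{n-1}$ and $N_{n-1}$, translate the coordinates and choose $w\le1$ so that Lemma 3 applies to $u_{n-1}$. Take $\gamma=0$. Since $a\le0$, (4.2) bounds $\|T^w_0\|_*$ *uniformly in $\rho$*. The following choices can therefore be made in order.

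(i) Choose $\epsilon>0$ so that $\epsilon\|I^w\|_*+\epsilon\|T^w_0\|_*\le2^{-n}/N_{n-1}$ for every $\rho\le1/3$. Put $G_n=u_{n-1}+\epsilon I^w$.

(ii) Since $m(G_n)=2$, choose $N_n>N_{n-1}$ with $\Pr_{\bar G_n}(\hat m_{N_n}=2)\ge1-1/n$.

(iii) Choose $\rho$ so small that $\epsilon\|T^w_0\|_1\le2^{-n}/N_n$. Put $u_n=G_n+\epsilon T^w_0$.

By (i), $u_n$ converges in $\|\cdot\|_*$ to a function $u$. This function is positive and continuous, and it vanishes at infinity.

Let $e_n=\sum_{l>n}\|u_l-u_{l-1}\|_\infty$. Then $u_n+e_n$ decreases to $u$. So $\{u\ge\lambda\}$ is the decreasing intersection of the sets $\{u_n\ge\lambda-e_n\}$, which are compact and connected for large $n$. Hence $f=\bar u$ belongs to the stated class and has $m(f)=1$.

By (i) and (iii), $\|u-G_n\|_1\le2^{1-n}/N_n$. Both functions have integral at least 1. The total variation distance between samples of size $N_n$ from $f$ and from $\bar G_n$ is therefore at most $2^{1-n}$. By (ii),
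$${\Pr}_f(\hat m_{N_n}=2)\ge1-1/n-2^{1-n}.\qquad∎$$

Theorems 1 and 2 together establish the threshold stated in Section 1.3.

## 5. THE SIGNIFICANCE OF A VALLEY

### 5.1 The Testing Problem

The following is an additive version of the separation condition of Chaudhuri et al. (2014).

**Definition 4.** A density $f$ has a *valley of width $w$ and depth $\epsilon$* if there are points $x,x'$ and a level $\lambda$ with two properties. First, $f\ge\lambda$ on $B(x,w)\cup B(x',w)$. Second, every path from $x$ to $x'$ passes through a point $z$ such that $f\le\lambda-\epsilon$ on $B(z,w)$.

Among the densities $f\in\mathcal F$ with $\|f\|_\infty+\|f\|_{s,q}\le M$, consider testing
$$H_0:\ m(f)=1\qquad\text{against}\qquad H_1:\ f\text{ has a valley of width $w$ and depth $\epsilon$}.$$
Let $\mathcal R_N(w,\epsilon)$ be the infimum, over all tests, of the sum of the two worst-case error probabilities. Put $M_0=\|f_0\|_\infty+\|f_0\|_{s,q}+1$.

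**Theorem 3.** *Let $p\ge2$, $sq>p-1$ and $M\ge M_0$. For widths $w=w_N\in(0,1]$, define*
$$h_N=\big(w^{2/q}/N\big)^{1/(2a+p)},\qquad\epsilon_N=h_N^a\,w^{-1/q}=(Nh_N^p)^{-1/2}.$$
*Assume that $\epsilon_N\to0$ and that $w\ge h_N\log N$ for large $N$. Then:*

*(a) there is a constant $K$ such that $\mathcal R_N(w,K\epsilon_N)\to0$;*

*(b) for every $\zeta>0$ there is a $c_0>0$ such that, for large $N$,*
$$\mathcal R_N(w,c_0\epsilon_N)\ge1-\zeta\quad\text{if }p\ge3,\qquad\mathcal R_N(w,c_0\epsilon_N/\log N)\ge1-\zeta\quad\text{if }p=2.$$

For fixed $w$ both assumptions hold, and $\epsilon_N$ is of order $N^{-a/(2a+p)}$. At a fixed width and level, the procedure of Chaudhuri et al. (2014) already separates the two clusters when the depth is of order $\sqrt{\log N/N}$. Establishing that the separation is real is thus harder, by a power of $N$, than displaying it.

### 5.2 A Test Attaining the Rate

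**Proof of Theorem 3(a).** Choose $h=2^{-J}$ with $h_N/2<h\le h_N$. Put
$$\eta=L\epsilon_N,\qquad n=\lfloor w/(4\sqrt p\,h)\rfloor,$$
where $L$ is a large constant. Then $n\ge c\log N$. The constants $C$ and $c$ below do not depend on $L$ or $f$.

Call the cubes of $\mathcal D_J$ *cells*. For a cell $Q$, let $Q^+$ be the concentric cube of side $3h$. A *cell path* is a sequence of distinct cells in which consecutive cells intersect. Let $\hat f$ be given by (3.1) with $j=J$ and with $P_N$ in place of $P$.

*The test.* A cell $Q$ is *$u$-high* if $\operatorname{sh}(Q^+\cap\{\hat f\ge u\})\ge h/2$. A cell path is *$u$-passable* if more than half of every $n$ consecutive cells on it are $u$-high. Paths with fewer than $n$ cells are always passable.

A *certificate* consists of a level $u>0$ and two closed balls $B,B'$ of radius $w$ such that:

- each ball has empirical probability at least $(u+3\eta)v_pw^p$;
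- no $u$-passable path joins a cell meeting $B$ to a cell meeting $B'$.

The test rejects $H_0$ if a certificate exists.

*Step 1: bias.* Let $E=\{|f-\Pi_Jf|>\eta\}$, and call $Q$ *rough* if $\operatorname{sh}(E\cap Q^+)\ge h/2$. For $q<\infty$, Lemma 1 bounds the total number of rough cells by
$$\frac Ch\Big(\frac{CMh^a}{\eta}\Big)^q\le\frac{Cw}{h}\Big(\frac{CM}{L}\Big)^q .$$
This is less than $n/4$ when $L$ is large. For $q=\infty$ and large $L$ there are no rough cells.

*Step 2: noise.* Call $Q$ *noisy* if $\sup_{Q^+}|\hat f-\Pi_Jf|>\eta$. We show that, with probability tending to one uniformly in $f$, every path of $n$ cells has fewer than $n/4$ noisy cells. Write
$$\hat f-\Pi_Jf=\sum_\ell\xi_\ell\,\varphi(\cdot/h-\ell),\qquad\xi_\ell=h^{-p}\int\varphi(z/h-\ell)\,d(P_N-P)(z).$$

Fix a path of $n$ cells. At most $Cn$ indices $\ell$ affect its cubes $Q^+$, and each index affects a bounded number of them. If at least $n/4$ of the cells are noisy, then $\sum|\xi_\ell|\ge cn\eta$, the sum being over these indices.

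For a fixed choice of signs, $\sum\pm\xi_\ell=\int V\,d(P_N-P)$ for a function $V$ with
$$|V|\le Ch^{-p},\qquad\int V^2\,dP\le Cnh^{-p}.$$
Since $\eta\le1$ for large $N$, Bernstein's inequality bounds the probability that this sum reaches $cn\eta$ by
$$\exp(-cnNh^p\eta^2)\le\exp(-cL^2n).$$
For a given first cell there are at most $e^{Cn}$ choices of path and signs.

It remains to sum over the first cell $Q$. Let $U_Q$ be the concentric cube of side $Cnh$, chosen to contain all the supports involved. Each point lies in at most $Cn^p\le CN$ of these cubes, so $\sum_QP(U_Q)\le CN$.

At most $CN^5$ cells have $P(U_Q)\ge N^{-4}$. They contribute probability at most $CN^5\exp(Cn-cL^2n)$, which tends to zero for large $L$.

For the other cells, the probability that some $U_Q$ contains two observations is at most $N^2\sum P(U_Q)^2\le C/N$. If such a $U_Q$ contains at most one observation, the relevant coefficients satisfy $|\xi_\ell|\le C/(Nh^p)\le C\epsilon_N^2$. No cell of the path is then noisy, for large $N$. This completes Step 2.

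Finally, $Nw^p\ge\epsilon_N^{-2}\log N$. Lemma B therefore gives, for large $L$ and with probability tending to one,
$$|P_N(B)-P(B)|\le\eta\,v_pw^p\quad\text{for all balls $B$ of radius }w.\tag{5.1}$$
Assume from now on that (5.1) and the conclusion of Step 2 hold. Among any $n$ consecutive cells of a path, more than half are then neither rough nor noisy. Call such cells *good*.

*Step 3: every certificate is correct.* Let $(u,B,B')$ be a certificate. By (5.1), both balls meet $\{f\ge u+2\eta\}$. Suppose that a single cluster $A$ at this level meets both. Since $A$ is connected, some path of cells meeting $A$ joins $B$ to $B'$. This path is not passable, so it has at least $n>5^p$ cells.

Only $5^p$ cells meet any one cube $Q^+$, so $A$ is contained in no such cube. By boundary bumping, $A\cap Q^+$ has shadow at least $h$ for every $Q$ on the path. If $Q$ is good, then $(A\cap Q^+)\setminus E$ has shadow at least $h/2$, and $\hat f\ge u$ on that set.

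Every good cell on the path is thus $u$-high. The path is then passable, a contradiction. Hence $B$ and $B'$ meet different clusters at level $u+2\eta$, and $m(f)\ge2$.

*Step 4: a valley produces a certificate.* Suppose that $f$ has a valley of width $w$ and depth $7\eta$, with $x,x',\lambda$ as in Definition 4. Take $u=\lambda-4\eta>0$, $B=B(x,w)$ and $B'=B(x',w)$. By (5.1), the first requirement of a certificate holds.

Consider a cell path joining $B$ to $B'$. Its cells, together with the two balls, contain a continuous path from $x$ to $x'$. This passes through a point $z$ with $f\le\lambda-7\eta$ on $B(z,w)$. That ball is disjoint from $B$ and $B'$, so $z$ lies in one of the cells.

By the choice of $n$, the cell path has $n$ consecutive cells, starting from this one, whose cubes $Q^+$ lie in $B(z,w)$. If such a cell is good, then $\hat f\le\lambda-5\eta<u$ on $Q^+\setminus E$, and so the cell is not $u$-high. The path is therefore not passable, and $(u,B,B')$ is a certificate.

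This proves (a) with $K=7L$. ∎

Step 3 makes no use of $H_0$. For every density in the class, all certificates are simultaneously correct with probability tending to one. They can therefore be used to assess particular pairs of sample clusters.

### 5.3 The Lower Bound

A straight bridge could be detected by pooling the observations along it, so an irregular one is needed. The next construction is a smooth version of the unpredictable paths of Benjamini, Pemantle and Peres (1998) and Häggström and Mossel (1998). Such paths were used for detection bounds on lattices by Arias-Castro et al. (2008).

**Lemma 4.** *Let $\rho=2^{-J}$ with $J\ge2$. There is a random curve $\gamma$ satisfying (4.1) with the following property. If $\tilde\gamma$ is an independent copy and*
$$\Lambda=\rho^{-1}\,\big|\{t\in[-2,2]:|\gamma(t)-\tilde\gamma(t)|\le6\rho\}\big|,$$
*then $\mathbb E\Lambda^n\le n!\,G^n$ for all $n\ge1$. Here $G\le C$ if $p\ge3$, and $G\le CJ^2$ if $p=2$.*

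**Proof.** For $1\le j\le J$, let $l_j=2^j\rho$. Let $b_j=1/(4j^2)$ if $p\ge3$, and $b_j=1/(2J)$ if $p=2$.

Choose a smooth function $\chi$ with values in $[0,1]$, supported in $(-1,1)$ and equal to 1 on $[-1/2,1/2]$. With $U_{ji}$ independent and uniform on the unit ball of $R^{p-1}$, put
$$\gamma(t)=\sum_{j=1}^Jb_jl_j\sum_{i\in Z}U_{ji}\,\chi(t/l_j-i).$$
For each $t$ and $j$, at most two terms of the inner sum are nonzero. Since $\sum b_j\le1/2$ and $\rho\le l_j\le1$, (4.1) holds.

Say that there is a *contact* at $t$ if $|\gamma(t)-\tilde\gamma(t)|\le6\rho$. Given $t$ and $j$, choose $i$ with $|t/l_j-i|\le1/2$. The variable $U_{ji}$ enters $\gamma(t)$ with coefficient $b_jl_j$, and it does not affect $\gamma$ on $(-\infty,t-2l_j]$. Conditionally on all the other variables, a contact at $t$ has probability at most
$$\kappa_j=(6\cdot2^{-j}/b_j)^{p-1}.$$

Define $\kappa(v)=1$ for $0\le v<4\rho$, and $\kappa(v)=\kappa_j$ for $2l_j\le v<4l_j$. Let $t_1<\cdots<t_n$ be points of $(-2,2)$. Removing the last point repeatedly shows that the probability of contacts at all of them is at most
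$$\kappa_J\prod_{i=2}^n\kappa(t_i-t_{i-1}).$$
Integration gives the stated bound with $G=4+4\sum_{j\le J}2^j\kappa_j$. The sum is bounded in $J$ for $p\ge3$, and it equals $12J^2$ for $p=2$. ∎

**Proof of Theorem 3(b).** Choose $\rho=2^{-J}$ so that $h=\rho w$ satisfies $h_N/2<h\le h_N$. For large $N$ we have $2\le J\le C\log N$. Let $\epsilon$ be the depth in the statement, take $\gamma$ from Lemma 4, and put
$$u=f_0+2\epsilon I^w,\qquad v_\gamma=2\epsilon T^w_\gamma,\qquad Z=\int u,\qquad V=\int v_\gamma .$$
The number $V$ does not depend on $\gamma$, and $1\le Z\le2$ for large $N$. Define
$$g=\frac uZ,\qquad f_\gamma=\frac{u+v_\gamma}{Z+V}.$$

By (4.2), the perturbations of $f_0$ have Besov norm at most $C\epsilon w^{1/q}h^{-a}\le Cc_0$. For small $c_0$ and large $N$, all these densities therefore satisfy the bound $M$.

By Lemma 3, each $f_\gamma$ belongs to $H_0$. The density $g$ belongs to $H_1$, with $x,x'=(\pm7w/2,0)$. Indeed, every path between these points crosses the hyperplane $t=0$, and $I^w$ vanishes within distance $w$ of that hyperplane.

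On the supports of the bridges, $u\ge\max f_0$. Two bridges overlap only at their contacts. Hence
$$\int\frac{f_\gamma f_{\tilde\gamma}}{g}=\frac{Z\big(Z+2V+\int v_\gamma v_{\tilde\gamma}/u\big)}{(Z+V)^2}\le1+\int\frac{v_\gamma v_{\tilde\gamma}}{u}\le1+C\epsilon^2h^p\Lambda .$$

Draw $\gamma$, and then a sample of size $N$ from $f_\gamma$. Let $\mathcal X$ be the chi-squared divergence of the resulting law from that of a sample from $g$. By Lemma 4,
$$1+\mathcal X=\mathbb E\Big(\int\frac{f_\gamma f_{\tilde\gamma}}{g}\Big)^N\le\mathbb E\exp(CN\epsilon^2h^p\Lambda)\le\sum_{n\ge0}(CN\epsilon^2h^pG)^n .$$
For $p\ge3$ and for $p=2$ alike, $N\epsilon^2h^pG\le Cc_0^2$. Thus $\mathcal X\le\zeta^2$ when $c_0$ is small.

The total variation distance between the two laws is then at most $\zeta$. The two worst-case error probabilities of any test sum to at least $1-\zeta$. ∎

### 5.4 Remarks

When $p\ge2$, $sq\le p-1$ and $M\ge M_0$, one has $\mathcal R_N(1,\epsilon)=1$ for every $N$ and every sufficiently small fixed $\epsilon$. To see this, take $w=1$ and $\gamma=0$ in the last construction and let $\rho\to0$. By (4.2) the densities $f_\gamma$ remain in $H_0$, and they converge to $g$ in $L^1$.

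Two matters are left open. The factor $\log N$ in Theorem 3 for $p=2$ has not been removed; a logarithmic gap also appears in the bounds for detecting a path in a planar lattice (Arias-Castro et al., 2008; Chatterjee and Zeitouni, 2018). Also, although the counting procedure of Section 2 runs in polynomial time, no efficient implementation is claimed for the test of Section 5.2.
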